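# Sharp tolerance bounds and high-dimensional query complexity for quasi-convex feasibility problems with deterministic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the results of Hu, Liu and Li on the quasi-convex feasibility problem with $m$ constraints can be improved, when unit $\varepsilon$-quasi-subgradients carry deterministic noise of norm at most $R<1$. Under a Hölder condition on the whole of a bounded constraint set, we reduce the factor $m^2$ in the constant-stepsize tolerance of their incremental method to order $m$. Planar examples attain the new bound, constants included, as the noise and the ratio of stepsize to diameter tend to zero. If the Hölder condition holds only at feasible points, we show that their constant-stepsize bound fails. For that wider class, we determine exactly what any method can achieve in sufficiently high dimension. The deterministic query complexity is $mN$, where $N$ is given by a scalar recursion, and we find the limiting optimal success probability of randomized methods for every budget. For $\varepsilon=0$ and fixed $R>0$, the best deterministic tolerance after $mK$ queries exceeds the noise floor by a term of order $1/K$.

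**Keywords.** Quasi-convex feasibility problem; Incremental method; Deterministic noise; Lower bound; Query complexity.

## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and continuous quasi-convex functions $f_1,\dots,f_m$ on $\mathbb R^n$, the quasi-convex feasibility problem (QFP) asks for a point of
$$S:=\{x\in X: F(x)\le 0\},\qquad\text{where } F:=\max_{1\le i\le m}f_i .$$

Subgradient methods for the QFP were developed by Censor and Segal [3] and by Hu, Yu and Yang [8], and their convergence rates were studied in [5]. They build on normalized subgradient methods for a single quasi-convex function [10, 11]. Bounded deterministic noise was analysed by Nedić and Bertsekas [14] for convex minimization, and by Hu, Yang and Sim [7] for quasi-convex minimization.

Hu, Liu and Li [6] joined these two lines of work. For an incremental method with stepsize $v$, error $\varepsilon$ and noise level $R$, they stated that
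$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+2L\Big(\tfrac12mRD+\tfrac14m^2(1+R)^2v\Big)^p. \tag{1.1}$$
Here $D$ is the diameter of $X$, and $p$ and $L$ are the order and modulus of a Hölder condition. The factor $m^2$ is familiar from cyclic subgradient methods for sums [13]. We ask how much of (1.1) is forced by the method, and how much by the problem.

The closest exact results known to us involve one function and no noise. Drori and Teboulle [4] found the minimax error $LD/\sqrt{K+1}$ for Lipschitz convex minimization with $K$ queries and initial distance $D$. Luner and Grimmer [12] identified a minimax optimal separating hyperplane method for one set. For the maximum of $m$ convex Lipschitz functions with exact subgradients, the randomized complexity is $m\kappa^{2/3}+\kappa^2$ up to logarithms, where $1/\kappa$ is the relative accuracy [1, 2]. Upper bounds for noisy separating hyperplanes appear in [9].

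We first treat the method of [6]. Under a Hölder condition on all of $X$, we replace (1.1) by
$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+L\Big(mRD+\tfrac12m(1+R)^2v\Big)^p+L\big(\lfloor m/2\rfloor(1+R)v\big)^p. \tag{1.2}$$
Periodic orbits in the plane attain (1.2) in the limit $D\to\infty$ with $v$ and $RD$ fixed. When the resulting tolerance is at most $L(D/6)^p$, we also show that the best choice of one stepsize and one ordering per cycle leaves an excess over $\varepsilon$ of order $L(mRD+D\sqrt{m/K})^p$ after $K$ cycles. In [6] the Hölder condition is assumed only on $S$. We give an example showing that this is not enough for (1.1).

We then treat all methods, assuming the Hölder condition only on $S$ and letting $D$ bound the initial distance to $S$. In high dimension, a deterministic method needs exactly $mN$ component queries to reach a given tolerance, where $N$ is defined by (4.1). As the dimension grows, the best success probability with $Q$ queries tends to the probability that $N$ independent uniform draws from $\{1,\dots,m\}$ sum to at most $Q$.

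Both values are attained by an incremental method with a raised skipping threshold and nondecreasing stepsizes. Its noise floor is $\varepsilon+L(RD)^p$, with no factor $m$. For $\varepsilon=0$ and $R>0$, the optimal approach to this floor has order $1/K$, whereas the usual telescoping argument gives $1/\sqrt K$.

Our upper bound adapts the perceptron argument [16]. The lower bound uses resisting oracles [15] and randomly rotated chains spread over the components [2, 17]. To obtain exact values under noise, we tilt each link of the chain towards the undiscovered part of the solution, by as much as the noise can conceal.

Section 2 collects notation and two lemmas. Section 3 concerns the method of [6], and Section 4 concerns arbitrary methods.

## 2. Notations and preliminary results

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathrm P_X$ for the projection onto $X$, and $e_t$ for the coordinate vectors. Put $a_+:=\max\{a,0\}$ and $\chi(a):=\min\{1,a_+\}$. The vector $y_{\le t}$ is obtained from $y$ by setting all coordinates after the $t$-th to zero, and $y_{>t}:=y-y_{\le t}$.

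A function is quasi-convex if its sublevel sets are convex. This property is preserved by maxima and by composition with a nondecreasing function. Throughout, $L,D>0$, $p\in(0,1]$, $\varepsilon\ge0$ and $R\in[0,1)$.

**Definition 2.1.** A vector $g$ is an *$\varepsilon$-quasi-subgradient* of $f$ at $z$ if $\langle g,x-z\rangle\le0$ whenever $f(x)<f(z)-\varepsilon$. A vector $\hat g$ is *admissible* for $f$ at $z$ if $\|\hat g-g\|\le R$ for some such $g$ of unit length.

**Definition 2.2.** A function $f$ satisfies the *Hölder condition on $Z$* if $|f(y)-f(x)|\le L\|y-x\|^p$ for all $x\in Z$ and $y\in\mathbb R^n$.

The next assumption is in force throughout the paper.

**Assumption 2.1.** Each $f_i$ satisfies the Hölder condition on $S$, and the initial point $x_0\in X$ satisfies $\|x_0-x^*\|\le D$ for some $x^*\in S$.

In particular, $F(x)\le L\|x-x^*\|^p$ for all $x$. The following inequality goes back to Konnov [11]; see also [6, Lemma 2.2].

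**Lemma 2.1.** *If $f_i(z)>\varepsilon$ and $g$ is a unit $\varepsilon$-quasi-subgradient of $f_i$ at $z$, then $\langle g,z-x^*\rangle\ge((f_i(z)-\varepsilon)/L)^{1/p}$.*

*Proof.* Let $t\ge0$ be smaller than the right-hand side. Then $f_i(x^*+tg)\le Lt^p<f_i(z)-\varepsilon$, so $\langle g,x^*+tg-z\rangle\le0$. □

We also need a standard fact about adaptive linear measurements.

**Lemma 2.2.** *Let $u$ be uniform on the unit sphere of an $\ell$-dimensional subspace $E\subseteq\mathbb R^n$. Let $x_1,\dots,x_Q$, with $Q\le\ell$, be such that each $x_j$ is a Borel function of $\langle u,x_1\rangle,\dots,\langle u,x_{j-1}\rangle$. Then, with $0/0:=0$,*
$$\mathbb E\max_j\frac{\langle u,x_j\rangle^2}{\|x_j\|^2}\le\frac Q\ell .$$

*Proof.* Apply the Gram–Schmidt process to the projections of the $x_j$ onto $E$, inserting a new direction whenever one of them is dependent on its predecessors. This gives orthonormal $\zeta_1,\dots,\zeta_Q\in E$, where $\zeta_j$ is determined by the numbers $\langle u,\zeta_l\rangle$, $l<j$. By induction, given these numbers, the remaining component of $u$ is rotationally invariant in $E\cap\{\zeta_1,\dots,\zeta_{j-1}\}^\perp$. Hence $(\langle u,\zeta_j\rangle)_j$ has the law of $Q$ fixed coordinates of $u$. The maximum in question is at most $\sum_j\langle u,\zeta_j\rangle^2$, whose mean is $Q/\ell$. □

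## 3. The tolerance of the inexact incremental quasi-subgradient method

With a constant error level, the method of [6] sets $z_{k,0}:=x_k$, computes
$$z_{k,i}:=\begin{cases}z_{k,i-1},& f_i(z_{k,i-1})\le\varepsilon,\\ \mathrm P_X(z_{k,i-1}-v_k\hat g_{k,i}),&\text{otherwise,}\end{cases}\qquad i=1,\dots,m, \tag{3.1}$$
and sets $x_{k+1}:=z_{k,m}$. Here $\hat g_{k,i}$ is any admissible vector for $f_i$ at $z_{k,i-1}$. In planar examples we write $x=(\alpha,\beta)$ and $Jx:=(-\alpha,\beta)$.

**3.1. Convergence analysis.** We begin by showing that Assumption 2.1 does not suffice for this method.

**Example 3.1.** Let $m=2$, $L=p=1$, $R=\varepsilon=0$, $X=\mathbb B(0,2)\subset\mathbb R^2$ and $0<v<1/4$. Define
$$f_1(x):=\max\Big\{\min\{\|x\|,v/2\},\ \tfrac12\chi\big(2(\beta-\alpha-1)/v\big)\Big\},\qquad f_2(x):=f_1(Jx).$$
Then $S=\{0\}$. The second term of $f_1$ vanishes on $\mathbb B(0,1/\sqrt2)$, so $0\le f_i(x)\le\|x\|$ and the Hölder condition holds on $S$.

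At $x_0=(v/2,1)$ we have $f_1(x_0)=v/2$. The set $\{f_1<v/2\}$ lies in $\mathbb B(0,v/2)$, so $e_1$ is admissible, and the first step leads to $Jx_0$. By symmetry, the second step can return to $x_0$. Thus $F(x_k)=f_1(Jx_0)=1/2$ for all $k$, whereas (1.1) gives $2v<1/2$.

For $v=1/8$, this orbit also follows the dynamic rule of [6, Theorem 3.3] with $\gamma_k=1$, and contradicts its conclusion.

The reason is that the proof of [6, Lemma 3.1] applies the Hölder inequality between two iterates, which need not be feasible. The following assumption justifies that step.

**Assumption 3.1.** Each $f_i$ satisfies the Hölder condition on $X$, and $X\subseteq\mathbb B(x^*,D)$.

The inclusion holds whenever $X$ has diameter at most $D$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $v_k\equiv v>0$. Put $h:=\lfloor m/2\rfloor$ and $B:=mRD+\frac12m(1+R)^2v$. Then, for every $K\ge1$,*
$$\min_{1\le k\le K}F(x_k)\le\varepsilon+L\Big(\frac{D^2}{2Kv}+\frac{K+1}KB\Big)^p+L\big(h(1+R)v\big)^p. \tag{3.2}$$
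*Moreover, (1.2) holds.*

*Proof.* Let $d_{k,i}:=((f_i(z_{k,i-1})-\varepsilon)_+/L)^{1/p}$. Lemma 2.1 and the nonexpansiveness of $\mathrm P_X$ give
$$\|z_{k,i}-x^*\|^2\le\|z_{k,i-1}-x^*\|^2-2vd_{k,i}+2vRD+(1+R)^2v^2 .$$
This also holds for a skipped step, where $d_{k,i}=0$. Summing, we get
$$\sum_{k=0}^K\sum_{i=1}^md_{k,i}\le\frac{D^2}{2v}+(K+1)B. \tag{3.3}$$

For each $k\in\{1,\dots,K\}$, choose $i$ with $f_i(x_k)=F(x_k)$. Assign to $k$ the pair $(l,i)$, where $l=k$ if $i\le h+1$ and $l=k-1$ otherwise. In the first case, $z_{l,i-1}$ comes $i-1\le h$ steps after $x_k$. In the second, it comes $m-i+1\le h$ steps before $x_k$. Each step has length at most $(1+R)v$, so
$$F(x_k)\le\varepsilon+Ld_{l,i}^p+L\big(h(1+R)v\big)^p .$$
The pair $(l,i)$ determines $k$. Hence the $K$ assigned pairs are distinct, and one of them carries at most a fraction $1/K$ of the sum in (3.3). This proves (3.2). Applying (3.2) to every tail of the sequence and letting $K\to\infty$ gives (1.2). □

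**Remark 3.1.** Since $a^p+b^p\le2((a+b)/2)^p$ and $m+2h\le m^2$, the bound (1.2) never exceeds (1.1). The gain comes from paying for the movement within a cycle once, rather than once for each constraint.

**3.2. Lower bounds.** Both of our constructions use the functions
$$\psi_d(x):=\min\{L\|x\|^p,\ \varepsilon+Ld^p\},\qquad d>0 .$$
They are quasi-convex, satisfy the Hölder condition on $\mathbb R^2$, and vanish only at $0$.

For $\|z\|\ge d$, a *$d$-step* from $z$ uses the vector $\hat g:=g-Rz/\|z\|$, where $g$ is a unit vector with $\langle g,z\rangle=d$. It satisfies
$$\|z-v\hat g\|^2=\|z\|^2-2vd+2vR\|z\|+v^2\Big(1-\frac{2Rd}{\|z\|}+R^2\Big). \tag{3.4}$$
If $\psi_d(z)=\varepsilon+Ld^p$, then $\hat g$ is admissible for $\psi_d$ at $z$, because $\{\psi_d<Ld^p\}\subseteq\mathbb B(0,d)$.

**Theorem 3.2.** *Fix $m,L,p,\varepsilon$, a stepsize $v>0$ and a number $\nu\ge0$. For all large $D$, with $R:=\nu/D$, there are a planar QFP satisfying Assumption 3.1, with $X$ of diameter $D$, and a run of (3.1) with $v_k\equiv v$, such that $F(x_k)\ge\tau_D$ for all $k$, where*
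$$\lim_{D\to\infty}\tau_D=\varepsilon+L\big(m\nu+\tfrac12mv\big)^p+L\big(\lfloor m/2\rfloor v\big)^p .$$
*This is also the limit of the right-hand side of (1.2).*

*Proof.* Let $h:=\lfloor m/2\rfloor$ and $d^*:=m\nu+mv/2$. Start from a point $z_0$ of norm $D-2mv$. Generate $z_1,\dots,z_m$ by $d_i$-steps of stepsize $v$, without projection, each turning counterclockwise about the origin. Take $d_i=1/D$ for $i\ne h+1$, and $d_{h+1}=d\in[d^*/2,2d^*]$. By (3.4), uniformly in $d$ as $D\to\infty$,
$$\|z_m\|^2-\|z_0\|^2=2v(d^*-d)+o(1).$$
By continuity, we may choose $d=d^*+o(1)$ so that $\|z_m\|=\|z_0\|$.

Rotate the plane so that the positive vertical axis bisects the angle between $z_0$ and $z_m$. Then $z_m=Jz_0$. All the $z_i$ lie within $2mv$ of $z_0$, so $z_i/\|z_i\|\to e_2$ and $z_i-z_{i-1}\to-ve_1$. The first coordinate of $z_i$ therefore tends to $(m/2-i)v$.

Let $X$ be the sector of $\mathbb B(0,D)$ with opening $\pi/3$ about the positive vertical axis. It has diameter $D$ and contains every $z_i$ when $D$ is large.

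The function $\omega(x):=(|\alpha|+D^{-1/2}\beta)/\sqrt{1+1/D}$ is convex and 1-Lipschitz. We have $\omega(z_0)\to\infty$ and $\lambda:=\omega(z_0)-\omega(z_h)\to hv$, with $\lambda\ge0$ for large $D$. Put $\tau_D:=\varepsilon+Ld^p+L\lambda^p$, and let $g$ be the unit vector used in step $h+1$. Define $f_i:=\psi_{1/D}$ for $i\ne h+1$, and
$$f_{h+1}(x):=\max\Big\{\tau_D-L\big(\omega(z_0)-\omega(x)\big)_+^p,\ \ L\min\big\{d,\max\{\langle g,x\rangle,\langle Jg,x\rangle,0\}\big\}^p\Big\}.$$
Each of the two terms is a nondecreasing Hölder function of a convex 1-Lipschitz function. Thus all the $f_i$ are quasi-convex and satisfy the Hölder condition on $\mathbb R^2$. They are invariant under $J$, and they vanish at $0$ for large $D$.

We have $f_{h+1}(z_h)=\varepsilon+Ld^p$, and $f_{h+1}(x)<Ld^p$ implies $\langle g,x\rangle<d=\langle g,z_h\rangle$. Hence step $h+1$ is admissible. For large $D$, so are the other steps, and none is skipped. Therefore $z_0,\dots,z_m$ is a cycle of (3.1), and its mirror image is a cycle from $Jz_0$ back to $z_0$. Finally, $f_{h+1}(z_0)=f_{h+1}(Jz_0)=\tau_D$. □

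The next theorem shows that other stepsize rules and orderings cannot remove the dependence on $m$.

**Theorem 3.3.** *Let $K\ge1$ and $\Delta:=\frac12mRD+\frac14D\sqrt{m/K}$, and suppose that $\varepsilon+L\Delta^p\le L(D/6)^p$. There are a planar QFP satisfying Assumption 3.1 and a choice of admissible vectors such that $F=\varepsilon+L\Delta^p$ at every point visited in the first $K$ cycles of (3.1). This holds for all stepsizes $v_k\ge0$ and all orderings of the constraints within the cycles, even if they are chosen adaptively.*

*Proof.* Let $X=\mathbb B(0,D)$ and $\|x_0\|=D$. Put $s:=\frac14D\sqrt{m/K}$, $d_1:=\Delta$, and $d_i:=s/m$ for $i\ge2$. Take $f_i:=\psi_{d_i}$, and use $d_i$-steps for $f_i$. Note that $d_i\le D/6$ and
$$\sum_id_i\le\tfrac12mRD+2s\le D/3 .$$
It suffices to prove by induction that all visited points have norm at least $D/2$.

At such a point, the $d_i$-step is admissible and is not skipped. By (3.4), before projection it changes the squared norm by at least $-2v_kd_i+v_kRD+\frac34v_k^2$. Over a full cycle these quantities sum to at least
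$$-4v_ks+\tfrac34mv_k^2\ge-\frac{16s^2}{3m}=-\frac{D^2}{3K}.$$
Over a nonempty part of a cycle they sum to at least $-\frac23v_kD+\frac34v_k^2\ge-\frac4{27}D^2$.

Consider a new point and the most recent visit to the circle of radius $D$. No projection has been active since that visit. The intervening steps form at most $K$ full cycles and two partial ones. The squared norm of the new point is therefore at least $(1-\frac13-\frac8{27})D^2>D^2/4$. □

**Remark 3.2.** Let $W:=mRD+D\sqrt{m/K}$. With $v=D/\sqrt{mK}$, the bound (3.2) is at most $\varepsilon+6LW^p$. Within its range, Theorem 3.3 gives the lower bound $\varepsilon+\frac14LW^p$. Thus a constant stepsize is optimal for (3.1) there, up to an absolute factor in the excess over $\varepsilon$. Summing [6, Lemma 3.1] gives $mD/\sqrt K$ in place of $D\sqrt{m/K}$.

## 4. The exact query complexity in high dimension

From now on, only Assumption 2.1 is imposed. A *query* $(i,x)$, with $x\in\mathbb R^n$, returns the exact value $f_i(x)$ and an admissible vector for $f_i$ at $x$. A *method* knows $X$, $x_0$ and all the parameters, makes queries adaptively, and outputs $\bar x\in X$. It *succeeds* if $F(\bar x)\le\tau$.

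The point $x_0$ succeeds when $\tau\ge LD^p$. We consider $\varepsilon<\tau<LD^p$ and put
$$\delta:=\Big(\frac{\tau-\varepsilon}L\Big)^{1/p},\qquad\rho:=\Big(\frac\tau L\Big)^{1/p},$$
so that $0<\delta\le\rho<D$. Define
$$\rho_0:=\rho,\quad w_j:=\frac{(\delta-R\rho_j)_+}{1-R^2},\quad\rho_{j+1}:=\sqrt{\rho_j^2+(1-R^2)w_j^2},\quad N:=\inf\{j:\rho_j\ge D\}. \tag{4.1}$$
Finally, let $P_T(Q):=\mathbb P(G_1+\dots+G_T\le Q)$, where the $G_t$ are independent and uniform on $\{1,\dots,m\}$.

**Lemma 4.1.** *$N$ is finite if and only if $RD<\delta$. In that case,*
$$\frac A2\le N\le\lceil2A\rceil,\qquad\text{where } A:=\frac{1-R^2}\delta\Big(\frac{D^2}{\delta-RD}-\frac{\rho^2}{\delta-R\rho}\Big).$$

*Proof.* Let $s_j:=\delta-R\rho_j$. If $s_0\le0$, then $RD\ge\delta$ and $\rho_j\equiv\rho$, so $N=\infty$.

Suppose that $s_0>0$. Whenever $s_j>0$, the bound $s_j\le(1-R)\rho_j$ gives
$$s_j-s_{j+1}=\frac{Rs_j^2}{(1-R^2)(\rho_j+\rho_{j+1})}\le\frac{Rs_j}{2(1+R)}\le\frac{s_j}4. \tag{4.2}$$
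Thus $R\rho_j<\delta$ for all $j$, and $N=\infty$ if $RD\ge\delta$.

Now let $RD<\delta$ and $\Phi(r):=r^2/(\delta-Rr)$. The derivative of $\Phi$ with respect to $r^2$ is $(\delta-Rr/2)/(\delta-Rr)^2$. By the mean value theorem and (4.2),
$$\frac12\le\frac{1-R^2}\delta\big(\Phi(\rho_{j+1})-\Phi(\rho_j)\big)\le\frac{16}9 .$$
Summing over $j$ gives both estimates. □

**4.1. An optimal incremental method.** Suppose that $RD<\delta$.

> **Algorithm 1.** Set $z:=x_0$.
>
> For $j=N-1,N-2,\dots,0$:
>
> 1. Query the constraints at $z$, in some order, until one satisfies $f_i(z)>\tau$. If none does, output $z$ and stop.
> 2. With the vector $\hat g$ returned for that constraint, set $z:=\mathrm P_X(z-w_j\hat g)$.
>
> Output $z$ at the end of the loop, or when the query budget is exhausted.

With a cyclic order, this is (3.1) with the skipping threshold raised from $\varepsilon$ to $\tau$ and the stepsize changed after each update. The stepsizes are nondecreasing along the run.

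**Theorem 4.1.** *Let $RD<\delta$. With any orders, Algorithm 1 succeeds within $mN$ queries. If each scan uses a fresh uniformly random order, then with a budget of $Q$ queries it succeeds with probability at least $P_N(Q)$.*

*Proof.* Suppose that $\|z-x^*\|\le\rho_{j+1}$ and $f_i(z)>\tau$. Let $g$ be a unit $\varepsilon$-quasi-subgradient with $\|\hat g-g\|\le R$. By Lemma 2.1 and the identity $\delta=R\rho_j+(1-R^2)w_j$,
$$\|z-w_jg-x^*\|^2\le\rho_{j+1}^2-2w_j\delta+w_j^2=(\rho_j-Rw_j)^2 .$$
Since $w_j\le\rho_j$, it follows that $\|\mathrm P_X(z-w_j\hat g)-x^*\|\le\rho_j$.

Initially $\|z-x^*\|\le\rho_N$. After $N$ updates, therefore, $\|z-x^*\|\le\rho$ and $F(z)\le\tau$. Each scan costs at most $m$ queries, and a point with $F(z)\le\tau$ is never left. This proves the first claim.

For random orders, let $G_t$ be the position in the $t$-th order of the smallest index with $f_i(z)>\tau$. Use the index $1$ if there is none or if the algorithm has stopped. Given the past, $G_t$ is uniform, so these variables are independent. The algorithm succeeds whenever their sum is at most $Q$. □

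**4.2. The hard instances.** We first convert the recursion (4.1) into a chain of directions.

**Lemma 4.2.** *For every integer $T$ with $1\le T\le N$, there are $y^*\in\mathbb R^T$ and unit vectors $q_1,\dots,q_T\in\mathbb R^T$ such that:*

(a) *$\|y^*\|\le D$, $y^*_T>\rho$, and $\langle q_t,y^*\rangle>\delta$ for all $t$;*

(b) *the coordinates of $q_t$ with index less than $t-1$ vanish, and $\|(q_t)_{>t}\|\le R$;*

(c) *$e_T=\sum_t\mu_tq_t$ with all $\mu_t>0$.*

*Proof.* The number $\rho_{T-1}$ is less than $D$ and depends continuously on $(\delta,\rho,R)$. We can therefore run (4.1) with nearby parameters $(\bar\delta,\bar\rho,\bar R)$ and still have $\bar\rho_{T-1}<D$. Choose $\bar\delta>\delta$ and $\bar\rho>\rho$ with $\bar\rho\ge\bar\delta$. Choose $0<\bar R<R$ if $R>0$, and $\bar R=0$ otherwise.

Put $y^*_T:=\bar\rho$, and $y^*_t:=\sqrt{1-\bar R^2}\,\bar w_{T-1-t}$ for $t<T$. Then $\|y^*_{>t}\|=\bar\rho_{T-1-t}$ for $0\le t<T$. Define the unit vectors
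$$b_T:=e_T,\qquad b_t:=\sqrt{1-\bar R^2}\,e_t+\bar R\,\frac{y^*_{>t}}{\|y^*_{>t}\|}\quad(1\le t<T). \tag{4.3}$$
By (4.1) and $\bar\rho\ge\bar\delta$, we have $\langle b_t,y^*\rangle\ge\bar\delta$ for all $t$.

With $b_0:=0$, let $q_t$ be the normalization of $b_t-\eta b_{t-1}$. Then (a) and (b) hold for small $\eta>0$. Property (c) follows from $\sum_t\eta^{T-t}(b_t-\eta b_{t-1})=e_T$. □

Choose $\tau'>\tau$, with associated numbers $\delta'$ and $\rho'$, and choose $\gamma>0$, so that
$$y^*_T\ge\rho'+\gamma\qquad\text{and}\qquad\langle q_t,y^*\rangle\ge\delta'+\gamma\quad\text{for all }t.$$
In particular, $\tau'<LD^p$. Put $M:=D/\gamma$ and $\mu:=\sum_t\mu_t$. For $\xi\in(0,\gamma)$, define
$$a_1(y):=\gamma-\xi-\langle q_1,y\rangle,\qquad a_t(y):=-\xi-\langle q_t,y\rangle\quad(t\ge2).$$
Then $a_t(y^*)\le-\delta'$. Using (c), fix $\xi$ so small that
$$\sum_t\mu_ta_t(y)=\mu_1\gamma-\mu\xi-y_T\ge\mu(2M+2)\xi\qquad\text{whenever }y_T\le\xi. \tag{4.4}$$

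Let $c_t:=-a_t(y^*)/(y^*_T-\xi)>0$, and set
$$H^0_t(y):=\delta'\chi\Big(\frac{a_t(y)+c_t(y_T-\xi)}{(1+c_t)D}\Big),\qquad H^1_t(y):=\delta'\chi\Big(\frac{a_t(y)}\xi\Big),$$
$$H^2_t(y):=\rho'\chi\Big(\frac{a_t(y)-\xi-M(y_T+\xi)}\xi\Big),\qquad\varphi_t:=L\max\{H^0_t,H^1_t,H^2_t\}^p .$$
The term $H^1_t$ supplies the quasi-subgradient, and $H^2_t$ raises the violation to $\tau'$. The term $H^0_t$ keeps the feasible set away from the steep parts of the other two.

Let $U$ be an $n\times T$ matrix with orthonormal columns $u_1,\dots,u_T$, and let $\pi:\{1,\dots,T\}\to\{1,\dots,m\}$. Take $x_0=0$, any closed convex $X\supseteq\mathbb B(0,D)$, and the continuous quasi-convex functions
$$f_i(x):=\max\Big(\big\{L(\|x\|-D)_+^p\big\}\cup\big\{\varphi_t(U^\top x):\pi(t)=i\big\}\Big). \tag{4.5}$$

**Lemma 4.3.** *The QFP (4.5) satisfies Assumption 2.1. If $y=U^\top x$ and $|y_T|\le\xi$, then:*

(i) *$F(x)\ge\tau'$;*

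(ii) *$\varphi_t(y)=0$ whenever $a_t(y)\le0$;*

(iii) *if $\pi(t)=i$ and $f_i(x)=\varphi_t(y)$, then $-U(q_t)_{\le t}$ is admissible for $f_i$ at $x$.*

*Proof.* Every $H^j_t$ vanishes at $y^*$, so $Uy^*\in S\cap\mathbb B(0,D)$.

To check the Hölder condition, let $x\in S$ and $y=U^\top x$. Since $H^0_t(y)=0$, we have $a_t(y)+c_t(y_T-\xi)\le0$ for all $t$. The sum of these expressions with weights $\mu_t$ is an affine function of $y_T$ alone. It is positive at $\xi$ by (4.4), and it vanishes at $y^*_T>\xi$. Hence $y_T\ge y^*_T$, and consequently
$$a_t(y)\le-\delta',\qquad a_t(y)-My_T\le-M(\rho'+\gamma)\le-(M+1)\rho'. \tag{4.6}$$

Let $y'$ be arbitrary. As $H^0_t$ is 1-Lipschitz, $H^0_t(y')\le\|y'-y\|$. If $H^1_t(y')>0$, then $a_t(y')>0$, and (4.6) gives $\|y'-y\|\ge\delta'$. If $H^2_t(y')>0$, then $a_t(y')-My'_T>0$, and (4.6) gives $\|y'-y\|\ge\rho'$. Thus $\varphi_t(y')\le L\|y'-y\|^p$. Since also $\|x\|\le D$, we obtain $0=f_i(x)\le f_i(x')\le L\|x'-x\|^p$ for all $x'$.

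Now let $x$ be any point with $|y_T|\le\xi$. By (4.4), some $t$ has $a_t(y)\ge(2M+2)\xi$. Then $H^2_t(y)=\rho'$, which proves (i).

For every $t$ we have $H^0_t(y)\le H^1_t(y)$, and $H^2_t(y)>0$ implies $H^1_t(y)=\delta'$. This proves (ii). Since $\tau'=\varepsilon+L(\delta')^p$, it also gives
$$\varphi_t(y)-\varepsilon\le LH^1_t(y)^p .$$
In the situation of (iii), $f_i(x')<f_i(x)-\varepsilon$ therefore implies $H^1_t(U^\top x')<H^1_t(y)$, and so $a_t(U^\top x')<a_t(y)$. Hence $-Uq_t$ is a unit $\varepsilon$-quasi-subgradient. By Lemma 4.2(b), it lies within $R$ of $-U(q_t)_{\le t}$. □

**4.3. The lower bound.** We can now match Theorem 4.1.

**Theorem 4.2.** *Let $x_0=0$ and $X\supseteq\mathbb B(0,D)$, and let $T$ be an integer with $1\le T\le N$.*

(i) *If $n\ge(m+1)T$, every deterministic method making fewer than $mT$ queries fails on some QFP satisfying Assumption 2.1, for some choice of admissible vectors.*

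(ii) *For each $Q$ there is a constant $C$, independent of $n$, such that every randomized method making at most $Q$ queries succeeds with probability at most $P_T(Q)+C/n$ on some such QFP, for some choice of admissible vectors.*

*Proof.* We use the instances (4.5), and answer a query $(i,x)$, with $y=U^\top x$, as follows.

If the radial term $L(\|x\|-D)_+^p$ attains the maximum, return $x/\|x\|$, or a fixed unit vector if $x=0$. This is admissible, because $\{f_i<f_i(x)\}\subseteq\mathbb B(0,\|x\|)$. Otherwise, if $|y_T|\le\xi$, return $-U(q_t)_{\le t}$ for the smallest maximizing $t$. In the remaining case, return any admissible vector, chosen measurably.

Attach to the run a *level* $k$, initially $0$. A query $(i,x)$ at level $k<T$ leads to level $k'=k+1$ if $i=\pi(k+1)$, and to $k'=k$ otherwise. Call a query point or an output at level $k<T$ *blind* if
$$\|x\|\ge2D\qquad\text{or}\qquad\|y_{>k}\|\le\xi .$$
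A blind output fails, by the radial term or by Lemma 4.3(i).

Define a *simulated run*, stopped at level $T$, in which each answer ignores all $\varphi_t$ with $t>k'$ and omits the test $|y_T|\le\xi$. Such an answer depends only on the query, on $y$ and $k'$, and on $\pi(t)$ and $u_t$ for $t\le k'$.

At a blind query, the simulated and true answers agree. Indeed, if $\|x\|\ge2D$, the radial term exceeds every $\varphi_t(y)$. If $\|y_{>k}\|\le\xi$, then Lemma 4.2(b) gives $a_t(y)\le0$ for $t\ge k+2$, so these $\varphi_t(y)$ vanish by Lemma 4.3(ii). Finally, $\varphi_{k+1}$ occurs in $f_i$ only if $k'=k+1$.

Consequently, the method fails whenever the simulated run stays below level $T$ and all its points are blind.

(i) We choose $\pi$ and $U$ during the simulated run, treating the coordinates of $y$ along columns not yet chosen as zero. At level $k$, wait until the last of the $m$ indices is queried for the first time at that level. Declare this index to be $\pi(k+1)$. Choose $u_{k+1}$ orthogonal to the earlier columns and to all query points so far, including the current one.

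Each completed level takes at least $m$ queries, so the run ends at a level $k<T$. Let $\pi(k+1)$ be an index not queried at that level, and extend $\pi$ arbitrarily. Complete $U$ with columns orthogonal to all query points and to the output. There are at most $mT$ such points, so $n\ge(m+1)T$ leaves enough room. The answers given are those of the simulated run for this pair $(\pi,U)$, and all points are blind.

(ii) By enlarging $C$, we may assume that $\ell:=\lfloor n/T\rfloor\ge Q+1$. Fix mutually orthogonal $\ell$-dimensional subspaces $E_1,\dots,E_T$. Choose $u_t$ uniformly on the unit sphere of $E_t$, and $\pi(t)$ uniformly in $\{1,\dots,m\}$, all independently. By averaging, it suffices to bound the success probability with the random seed of the method fixed.

Condition on $U$ and $\pi(1),\dots,\pi(k)$. The simulated queries at level $k$ then follow a fixed sequence until the index $\pi(k+1)$ occurs. The level is thus completed within $j$ queries with conditional probability at most $j/m$. It follows that the time needed to reach level $T$ stochastically dominates $G_1+\dots+G_T$. Level $T$ is therefore reached with probability at most $P_T(Q)$.

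Next, fix $t$ and condition on $\pi$ and on all columns other than $u_t$. The simulated run produces at most $Q+1$ points at levels below $t$, counting the output. Each depends on $u_t$ only through the inner products of $u_t$ with earlier points. Let $Z_t$ be the maximum of $\langle u_t,x\rangle^2/\|x\|^2$ over these points. By Lemma 2.2, $\mathbb EZ_t\le(Q+1)/\ell$.

If some point is not blind, then $\xi^2<4D^2\sum_tZ_t$. By Markov's inequality, this has probability at most $4D^2T(Q+1)/(\xi^2\ell)$. Since $\xi$ does not depend on $n$, the claim follows. □

**Corollary 4.1.** *Consider the worst case over all dimensions, all QFPs satisfying Assumption 2.1 and all admissible answers.*

(i) *If $RD<\delta$, the deterministic query complexity is exactly $mN$, and the optimal success probability with $Q$ queries is exactly $P_N(Q)$. If $RD\ge\delta$, no finite budget guarantees a positive success probability.*

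(ii) *Let $\varepsilon=0$ and $K\ge1$. The least tolerance that a deterministic method can guarantee with $mK$ queries is $L(D/\kappa_K)^p$, where*
$$\kappa_0=1,\qquad\kappa_{j+1}=\sqrt{\kappa_j^2+\frac{(1-R\kappa_j)^2}{1-R^2}} .$$
*For $R=0$ we have $\kappa_K=\sqrt{K+1}$. For fixed $R\in(0,1)$, as $K\to\infty$,*
$$\frac D{\kappa_K}=RD+\frac{2(1-R^2)D}{RK}+o\Big(\frac1K\Big).$$

*Proof.* For (i), combine Theorems 4.1 and 4.2. Take $T=N$ if $N$ is finite, and $T>Q$ otherwise.

For (ii), $\varepsilon=0$ gives $\rho_j=\delta\kappa_j$. Hence $N\le K$ exactly when $\delta\ge D/\kappa_K$. Let $R>0$ and $s_j:=1-R\kappa_j$. The sequence $\kappa_j$ increases and is bounded by $1/R$, so the recursion forces $s_j\to0$. By (4.2),
$$\frac1{s_{j+1}}-\frac1{s_j}\to\frac{R^2}{2(1-R^2)} .$$
The expansion now follows from $D/\kappa_K-RD=Ds_K/\kappa_K$. □

**Remark 4.1.** (i) By Lemma 4.1, Algorithm 1 guarantees the tolerance $\varepsilon+L(RD+D\sqrt{2/K})^p$ with $mK$ queries. It thus avoids both factors $m$ in Theorem 3.3, and it needs neither Assumption 3.1 nor a bounded $X$.

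(ii) Reshuffling is suggested in [6, Remark 3.1]. Corollary 4.1(i) and Chebyshev's inequality show that a fixed success probability in $(0,1)$ costs $(1+o(1))(m+1)N/2$ queries as $N\to\infty$. In this limit, and uniformly over dimensions, randomization of any kind saves at most a factor of two.

**Remark 4.2.** (i) The functions (4.5) are very steep away from $S$, and the constant $C$ in our proof is at least exponential in $T$. We do not claim the bound $mN$ under Assumption 3.1, or the value $P_N(Q)$ in polynomial dimension.

(ii) The dependence on the noise does not rely on this steepness. For $m=1$ and $\varepsilon=0$, use (4.3) to define
$$f_1(x):=L\max_t\big(\bar\delta-\langle b_t,U^\top x\rangle\big)_+^p .$$
This function vanishes at $Uy^*$, satisfies the Hölder condition on $\mathbb R^n$, and is convex if $p=1$. Choose $U$ as in the proof of Theorem 4.2(i). At the $j$-th query, all terms with $t\ge j$ are equal. The maximum is therefore attained at some $t\le j$, and $-U(b_t)_{\le t}$ is an admissible answer. After fewer than $T$ queries, the output is orthogonal to $u_T$, so its value is at least $L\bar\delta^p>\tau$. Hence Corollary 4.1(ii) with $m=p=1$ remains exact for a convex Lipschitz constraint.
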